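\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{Tr}

\title{The Performance-Robustness Frontier over All Causal Controllers\\ in State Feedback Linear-Quadratic Gaussian Control}
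\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Zhang, Hassani and Matni bounded the nominal cost $G$ that one robust controller, the central $\calH_\infty$ gain at level $\gamma$, gives up per time step. We determine how much nominal cost must be given up when every causal controller is allowed. We consider stabilizable and detectable state feedback problems with isotropic Gaussian noise, at any $\gamma$ above the optimal $\calH_\infty$ level. Suppose the total excess cost against the adversary, with the Riccati cost-to-go as terminal cost, must be at most $\eta$ at every horizon. Then the least possible total nominal excess cost is $-c\log(1-e^{-\eta/c})$, up to an error that is bounded uniformly in $\eta$ and is $O(\gamma^{-2})$ as $\gamma\to\infty$. Here $c=G/\calI$, and $\calI$ is the relative entropy rate between the nominal and worst-case disturbances, which has a closed form in terms of a closed-loop gramian. The price of robustness is therefore finite in total, and only logarithmic in $1/\eta$. Nonlinear feedback is necessary for this: when $G>0$, every linear controller has at least one excess cost that grows linearly with the horizon.
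\end{abstract}

\section{Introduction}

A controller designed for white noise can perform poorly when part of the disturbance is chosen by an adversary, and a controller designed for the adversary is wasteful when no adversary is present. \citet{lee22} made this tension quantitative in linear-quadratic (LQ) control. They showed that a central $\calH_\infty$ gain $K_\gamma$ is optimal against the sum of stochastic noise and a causal adversarial perturbation. Their main theorems bound the gap
\[
G=\NC(K_\gamma)-\NC(K_\star)
\]
between the nominal average costs of $K_\gamma$ and the LQR gain $K_\star$. The bounds are of order $\gamma^{-4}$. They hold for $\gamma$ above system-dependent thresholds, and the upper bound assumes controllability.

These theorems give the price of one particular robust controller, which is about $GT$ over $T$ steps. They leave open whether an almost equally robust controller could pay less, and they give no lower bound for other controllers. We prove upper and lower bounds that apply to all causal controllers and that match, including the leading constant. The gap $G$ has to be paid only while the controller collects evidence that the worst-case adversary is absent. The tradeoff is thus governed by the ratio of $G$ to the rate $\calI$ at which this evidence arrives.

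\subsection{Contributions}

Throughout, the state is observed, the system is stabilizable and detectable, the noise has covariance $\sigma_w^2I$, and $\gamma$ is any level above the optimal $\calH_\infty$ gain at which $G>0$. The nominal regret $\NR$ and the adversarial regret $\AR$ are the total excess costs over the respective optimal values (Section~\ref{sec:setup}).

\begin{itemize}
\item For Gaussian noise, the Pareto frontier of the two regrets over all causal controllers is the curve
\begin{equation}\label{eq:kraft}
e^{-\NR/c}+e^{-\AR/c}=1,\qquad c=G/\calI,
\end{equation}
up to an error in $\NR$ that is uniform along the curve, finite for each $\gamma$, and $O(\sigma_w^2\gamma^{-2})$ as $\gamma\to\infty$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). An adversarial regret of $\eta$ in total therefore reduces the nominal price from about $GT$ to $c\log(1/\eta)+O(1)$ for small $\eta$.
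\item For Gaussian noise and a finite horizon $T$, the price is $G\min\{T,\calI^{-1}\log(\sigma_w^2/\eta)\}$ to leading order (Corollary~\ref{cor:finite}). The full per-step gap of \citet{lee22} is thus forced on every controller once $\eta\le\sigma_w^2e^{-\calI T}$, and the exponent $\calI$ is sharp.
\item For linear controllers, including dynamic and time-varying ones, the frontier at large $\gamma$ and $T$ is instead $\sqrt{\NR}+\sqrt{\AR}=(1+o(1))\sqrt{GT}$ (Theorem~\ref{thm:linear}). This result does not need Gaussian noise.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{lee22} and its extension to output feedback and estimation \citep{lee23}. Their problem goes back to \citet{doyle89}, and is solved by the dynamic game methods of \citet{basar}. \citet{martin} bound the suboptimality of Wasserstein distributionally robust linear controllers. The tradeoff bounds in these papers concern the optimizer of a robust objective. Ours concern the best nominal cost among all nearly optimal robust controllers.

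In online control, regret bounds against the best linear gain \citep{agarwal,foster} already show that, for bounded disturbances, an adaptive controller can match several linear gains in average cost. Related best-of-both-worlds guarantees appear in \citet{goel} and \citet{bhuyan}. The regret bounds for online control grow with the horizon, whereas we need both regrets to be bounded, one of them arbitrarily small, against an adversary of unbounded amplitude.

A curve of the form \eqref{eq:kraft} is familiar from Kraft's inequality and from prediction with expert advice under mixable losses \citep{vovk}. See \citet{koolen} for regret frontiers in prediction. Our proofs borrow several other ideas: the sequential likelihood ratio test \citep{wald}, spending an accumulated surplus as in conservative bandits \citep{wu}, infimal convolution as in optimal transport duality \citep{blanchet}, and averaging by perturbed test functions \citep{kushner}.

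\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{x}_H^2=x^\top Hx$. For a Schur stable matrix $A$, let $W_\infty(A,I)=\sum_{k\ge0}A^k(A^k)^\top$. We abbreviate $\theta=\gamma^{-2}$. Constants denoted by $C$, and those implicit in $O(\cdot)$, may depend on $(A,B,Q,R)$ and on $\gamma$, but \emph{remain bounded as $\gamma\to\infty$}. They never depend on $\eta$ or $T$.

\section{Adversarially Robust Linear-Quadratic Control}\label{sec:setup}

Consider the system and stage cost
\[
x_{t+1}=Ax_t+Bu_t+w_t+\delta_t,\qquad x_0=0,\qquad L_t=x_t^\top Qx_t+u_t^\top Ru_t,
\]
with $x_t\in\R^n$. Let $\gamma_\infty$ be the optimal closed-loop $\calH_\infty$ gain. The following is assumed in every statement.

\begin{assumption}\label{ass}
We have $Q\succeq0$ and $R\succ0$, the triple $(A,B,Q^{1/2})$ is stabilizable and detectable, and $\gamma>\gamma_\infty$. The $w_t$ are i.i.d.\ with zero mean and covariance $\sigma_w^2I\succ0$.
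\end{assumption}

A \emph{causal controller} $\pi$ chooses $u_t$ as a measurable function of $x_{0:t}$ and of a random seed independent of the noise. Let $\calF_t$ be generated by the seed and $w_{0:t-1}$, and write $\Ex_t=\Ex[\,\cdot\mid\calF_t]$. An \emph{adversary} is a square-integrable process with $\delta_t$ measurable with respect to $\calF_{t+1}$. In particular, it sees $w_t$ before it acts. The nominal cost $\NC(\pi)$ is $\limsup_T T^{-1}\Ex[\sum_{t<T}L_t+\norm{x_T}_Q^2]$ with $\delta=0$. The adversarial cost $\AC(\pi)$ is the same limit with the expectation maximized subject to $\Ex\sum_{t<T}\norm{\delta_t}^2\le T\varepsilon$.

Let $P_\star$ be the unique positive semidefinite solution of the LQR Riccati equation, and set $\Psi_\star=R+B^\top P_\star B$ and $K_\star=-\Psi_\star^{-1}B^\top P_\star A$. We use the following standard fact \citep{basar,lee22}. For $\gamma>\gamma_\infty$, the equations
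\begin{equation}\label{eq:dare}
\begin{gathered}
P=Q+A^\top MA-A^\top MB\Psi^{-1}B^\top MA,\\
S=I-\theta P,\qquad M=S^{-1}P,\qquad \Psi=R+B^\top MB
\end{gathered}
\end{equation}
have a minimal solution with $0\preceq P\prec\gamma^2I$, and it is nonincreasing in $\gamma$. The robust gain is $K_\gamma=-\Psi^{-1}B^\top MA$. Put
\[
A_\gamma=A+BK_\gamma,\quad A_\star=A+BK_\star,\quad D=K_\gamma-K_\star,\quad J=\sigma_w^2\tr M .
\]
If $D=0$ there is no tradeoff, so we assume $D\neq0$. This implies $Q\ne0$.

Average costs do not register losses that are sublinear in $T$. We therefore measure total excess costs, closing each problem with its own optimal cost-to-go:
\begin{align*}
\NR_T(\pi)&=\Ex\Big[\sum_{t<T}L_t+\norm{x_T}_{P_\star}^2\Big]-T\sigma_w^2\tr P_\star\qquad(\delta=0),\\
\AR_T(\pi)&=\sup_\delta\ \Ex\Big[\sum_{t<T}\big(L_t-\gamma^2\norm{\delta_t}^2\big)+\norm{x_T}_P^2\Big]-TJ .
\end{align*}
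The second line is the soft-constrained objective that defines $K_\gamma$. Let $\NR=\sup_T\NR_T$ and $\AR=\sup_T\AR_T$. To express the regrets as sums of squares, define
\[
z_t=Ax_t+Bu_t,\quad \tilde u_t=u_t-K_\gamma x_t,\quad h_t=\delta_t-\theta Px_{t+1},\quad r_t=Sx_{t+1}-z_t=w_t+h_t .
\]
The signals $\tilde u_t$ and $h_t$ measure how far the two players are from the saddle point. The residual $r_t$ is observed by the controller.

\begin{lemma}\label{lem:squares}
Let $\Xi_T=\sum_{t<T}\big(\norm{\tilde u_t}_\Psi^2-\gamma^2\norm{h_t}^2_{S^{-1}}\big)$ and $n_t=2z_t^\top Mw_t+\norm{w_t}_M^2-J$. Then
\begin{equation}\label{eq:step}
L_t+\norm{x_{t+1}}_P^2-\norm{x_t}_P^2-\gamma^2\norm{\delta_t}^2-J=\Xi_{t+1}-\Xi_t+n_t .
\end{equation}
For controllers with square-integrable inputs, $\AR_T=\sup_\delta\Ex\,\Xi_T$ and $\NR_T=\Ex\sum_{t<T}\norm{u_t-K_\star x_t}_{\Psi_\star}^2$.
\end{lemma}

\section{Performance-Robustness Tradeoff Bounds}\label{sec:bounds}

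Let $W=W_\infty(A_\gamma,I)$. The bounds involve three scalars:
\begin{equation}\label{eq:scalars}
G=\sigma_w^2\tr(D^\top\Psi_\star DW),\qquad
\calI=\frac{\theta^2}{2}\tr(PWP)-\log\det S-\theta\tr P,\qquad c=\frac G{\calI}.
\end{equation}
By Lemma~\ref{lem:squares}, $G=\NC(K_\gamma)-\NC(K_\star)$ is the gap studied by \citet{lee22}. For Gaussian noise, $\calI$ is the relative entropy rate of the nominal disturbance with respect to the saddle-point disturbance (see Appendix~\ref{app:lower}).

\begin{lemma}\label{lem:system}
The matrix $A_\gamma$ is Schur stable, $P\succeq P_\star$, and $\NC(K_\gamma)\le\sigma_w^2\tr P$. With $\Gamma=\sum_{k\ge0}(A_\star^\top)^kPMA_\gamma^k$,
\[
M-P_\star=\theta\Gamma,\qquad D=-\theta\Psi_\star^{-1}B^\top\Gamma A_\gamma .
\]
Moreover $\norm{\Gamma}\le C$, $\ \theta^2/C\le\calI\le C\theta^2$, $\ c\le C\sigma_w^2$, and $G(T-C)\le\NR_T(K_\gamma)\le GT$.
\end{lemma}

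Dividing all signals by $\sigma_w$ divides the costs, $\eta$ and $c$ by $\sigma_w^2$. The algorithms and proofs are therefore written for $\sigma_w=1$.

\subsection{Upper Bound}\label{sec:upper}

Our controller has two phases, and we describe the second one first. It keeps account of how far the realized cost has stayed below the game value, and uses $K_\star$ when the surplus covers the deviation from $K_\gamma$. Time is divided into epochs $\{t:2^k\le t+1<2^{k+1}\}$, $k\ge0$. The parameter $\kappa>0$ is fixed in Appendix~\ref{app:budget}.

\begin{algo}[Budget controller with initial balance $b_0\in\R$]\label{alg:budget}
At time $t$, select $u_t=K_\star x_t$ if $b_s\ge\norm{Dx_s}_\Psi^2$ for all $s\le t$ in the current epoch. Otherwise select $u_t=K_\gamma x_t$. Then set
\[
b_{t+1}=b_t+J-L_t-\norm{x_{t+1}}_P^2+\norm{x_t}_P^2-\kappa(1+\norm{z_t}^2).
\]
\end{algo}

This phase alone removes the tradeoff between the average costs, with no further assumption on the noise.

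\begin{proposition}\label{prop:average}
Algorithm~\ref{alg:budget} satisfies $\NC(\pi)=\NC(K_\star)$ and $\AC(\pi)\le J+\gamma^2\varepsilon$ for every $\varepsilon>0$.
\end{proposition}

When $\gamma$ is matched to $\varepsilon$, the bound $J+\gamma^2\varepsilon$ is the optimal adversarial cost found by \citet{lee22}.

Reaching the regret frontier requires a first phase that gathers evidence at the optimal rate. Against the saddle-point adversary, $r_t$ is standard Gaussian given the past. In the nominal setting it is $\mathcal N(-\theta Pz_t,S^2)$. The log-likelihood ratio of the latter law to the former is
\begin{equation}\label{eq:xi}
\xi(z,r)=-\log\det S+\tfrac12\norm r^2-\tfrac12\norm{S^{-1}(r+\theta Pz)}^2 .
\end{equation}
Define also
\begin{gather*}
g(x)=\norm{Dx}_{\Psi_\star}^2,\qquad i(x)=\tfrac{\theta^2}2\big(\tr P^2+\norm{PA_\gamma x}^2\big)-\log\det S-\theta\tr P,\qquad k=i-g/c,\\
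v(\ell)=c\log(1+e^\ell),\qquad a(\ell)=\frac{e^\ell}{1+e^\ell},\qquad p(\ell)=1-a(\ell).
\end{gather*}
Under $\mathcal N(0,W)$, the functions $g$, $i$ and $k$ have means $G$, $\calI$ and $0$. The parameters $C_1$, $\ell^*$ and $b_0$ below do not depend on $\eta$, and are fixed in Appendix~\ref{app:upper}.

\begin{algo}[Two-phase controller with allowance $\eta>0$]\label{alg:main}
Set $\ell_0=v^{-1}(\eta)$. While $\ell_t<\ell^*$:
\begin{enumerate}
\item Set $\mu_t=\theta(1+\norm{x_t})$ and $\iota_t=\one\{\mu_t\le1/C_1\}$.
\item Apply $u_t=K_\gamma x_t-\iota_ta(\ell_t)Dx_t$, and set $s_t=\iota_ta(\ell_t)\big(k(x_t)-C_1\mu_t^3\big)$.
\item Observe $r_t$, and define $\ell_{t+1}$ by
\begin{equation}\label{eq:update}
v(\ell_{t+1})=\min_{y\in\R^n}\big\{v\big(\ell_t+s_t+\xi(z_t,y)\big)+\gamma^2\norm{r_t-y}^2\big\}.
\end{equation}
\end{enumerate}
At the first time $\tau$ with $\ell_\tau\ge\ell^*$, restart the clock and run Algorithm~\ref{alg:budget} from $x_\tau$.
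\end{algo}

The objective in \eqref{eq:update} is positive, continuous and coercive, so $\ell_{t+1}$ is well defined. The number $v(\ell_t)$ is the adversarial regret that the controller can still afford. The minimization ensures that an adversary who imitates nominal data pays at least as much as this allowance gains. In the nominal setting $\ell_t$ behaves like a log-likelihood ratio, and the gain moves from $K_\gamma$ toward $K_\star$ as it grows.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds and the noise is Gaussian. For every $\eta>0$, Algorithm~\ref{alg:main} satisfies
\[
\AR(\pi)\le\eta\qquad\text{and}\qquad \NR(\pi)\le-c\log\big(1-e^{-\eta/c}\big)+C\sigma_w^2\gamma^{-2}.
\]
\end{theorem}

\subsection{Lower Bound}\label{sec:lower}

The lower bound uses a single adversary, which ignores the controller and plays as it would against $K_\gamma$:
\begin{equation}\label{eq:oblivious}
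\bar x_0=0,\qquad \bar x_{t+1}=S^{-1}(A_\gamma\bar x_t+w_t),\qquad \bar\delta_t=\theta P\bar x_{t+1}.
\end{equation}

\begin{lemma}\label{lem:oblivious}
Under the adversary \eqref{eq:oblivious}, the expectation in the definition of $\AR_T(\pi)$ exceeds $TJ$ by at least $\Ex\sum_{t<T}\norm{u_t-K_\star x_t-D\bar x_t}_{\Psi_\star}^2$, for every causal controller $\pi$.
\end{lemma}

Thus $u_t-K_\star x_t$ should be close to $0$ under one disturbance law and close to $D\bar x_t$ under another. A change of measure quantifies this conflict.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass} holds and the noise is Gaussian. For every $\eta>0$, every causal controller with $\AR(\pi)\le\eta$ satisfies
\[
\NR(\pi)\ge-c\log\big(1-e^{-\eta/c}\big)-C\sigma_w^2\gamma^{-2}.
\]
\end{theorem}

\begin{corollary}\label{cor:finite}
Under the same assumptions, let $0<\eta\le\sigma_w^2$ and $T_\eta=\min\{T,\calI^{-1}\log(\sigma_w^2/\eta)\}$. Then
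\[
\Big|\inf\{\NR_T(\pi):\AR_T(\pi)\le\eta\}-GT_\eta\Big|\le C\sigma_w^2\big(1+\sqrt{\calI T_\eta}\big).
\]
\end{corollary}

\begin{remark}[Hard budgets]
Let $\mathcal E_T=\Ex\sum_{t<T}\norm{\bar\delta_t}^2$. In the definition of $\AR_T$, drop the penalty, impose $\Ex\sum_{t<T}\norm{\delta_t}^2\le\mathcal E_T$, and subtract $TJ+\gamma^2\mathcal E_T$ in place of $TJ$. The resulting regret is at most $\AR_T$, and at least the sum in Lemma~\ref{lem:oblivious}. Hence $TJ+\gamma^2\mathcal E_T$ is the minimax value of the constrained problem. Our lower bounds use $\AR_T$ only through that lemma, so all our regret bounds hold unchanged for this budget constraint.
\end{remark}

\subsection{Linear Controllers}\label{sec:linear}

Call a controller \emph{linear} if $u_t=\sum_{s\le t}K_{t,s}x_s$ for deterministic matrices $K_{t,s}$. Let
\[
\beta=\max_{\zeta\in\mathbb C,\,|\zeta|=1}\norm{I-\theta P(I-\zeta A_\gamma)^{-1}}=1+O(\gamma^{-2}).
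\]

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass}, every linear controller satisfies
\[
\big(\sqrt{\NR_T}+\beta\sqrt{\AR_T}\big)^2\ge\NR_T(K_\gamma)\ge G(T-C).
\]
Conversely, for all sufficiently large $\gamma$ and all $s\in[0,1]$, the static gain $K_\gamma-sD$ has $\NR_T\le(1+C\gamma^{-2})(1-s)^2GT$ and $\AR_T\le(1+C\gamma^{-2})s^2GT$.
\end{theorem}

\section{Impact of Controllability}

The factor $\gamma^{-4}$ appears in both $G$ and $\calI$, and cancels in $c$. Let $W_\star=W_\infty(A_\star,I)$ and $\Gamma_\star=\sum_{k\ge0}(A_\star^\top)^kP_\star^2A_\star^k$. By \eqref{eq:scalars} and Lemma~\ref{lem:system},
\[
\lim_{\gamma\to\infty}c=c_\infty=\frac{2\sigma_w^2\,\norm{\Psi_\star^{-1/2}B^\top\Gamma_\star A_\star W_\star^{1/2}}_F^2}{\tr\big(P_\star(W_\star+I)P_\star\big)} .
\]
A weaker adversary is cheaper to guard against at each step, but takes proportionally longer to rule out. If $c_\infty>0$, the frontier converges to the curve \eqref{eq:kraft} with $c=c_\infty$.

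For example, take the scalar integrator $A=Q=R=1$ and let $B\downarrow0$. Then $P_\star\sim1/B$, $1-A_\star\sim B$ and $W_\star\sim1/(2B)$, so $c_\infty\sim\sigma_w^2/(2B^2)$. In this example the limiting frontier scales inversely with the one-step controllability gramian $B^2$, in line with the role of controllability identified by \citet{lee22}.

\section{Conclusion}

For state feedback with isotropic Gaussian noise, we determined the tradeoff between nominal and adversarial regret over all causal controllers. It is governed by the ratio of the cost gap $G$ to the information rate $\calI$. The description is exact as $\gamma\to\infty$. For fixed $\gamma$ it gives the exact coefficient of $\log(1/\eta)$, but leaves a bounded additive term undetermined. Finding that term, and treating output feedback and non-Gaussian noise, remain open.

\appendix

\section{Proofs from Section~\ref{sec:setup}}

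\begin{proof}[Proof of Lemma~\ref{lem:squares}]
We have $h_t=S\delta_t-\theta P(z_t+w_t)$ and $M=P+\theta PS^{-1}P$. Completing the square in $\delta_t$, and then in $u_t$ using \eqref{eq:dare}, gives
\[
\norm{x_{t+1}}_P^2-\gamma^2\norm{\delta_t}^2=\norm{z_t+w_t}_M^2-\gamma^2\norm{h_t}_{S^{-1}}^2,\qquad L_t+\norm{z_t}_M^2=\norm{x_t}_P^2+\norm{\tilde u_t}_\Psi^2 .
\]
Adding these yields \eqref{eq:step}. Since $\Ex_tn_t=0$, summing over $t$ gives the formula for $\AR_T$. The formula for $\NR_T$ follows in the same way from the LQR identity
\begin{equation}\label{eq:lqr}
\norm x_Q^2+\norm u_R^2+\norm{Ax+Bu}_{P_\star}^2=\norm x_{P_\star}^2+\norm{u-K_\star x}_{\Psi_\star}^2 .
\end{equation}
\end{proof}

\section{Proofs for Section~\ref{sec:bounds}}

From now on $\sigma_w=1$.

\subsection{Proof of Lemma~\ref{lem:system}}

The Riccati equations can be written as
\begin{equation}\label{eq:foc}
\begin{aligned}
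RK_\gamma+B^\top MA_\gamma&=0,& P&=Q+A^\top MA_\gamma,\\
RK_\star+B^\top P_\star A_\star&=0,& P_\star&=Q+A_\star^\top P_\star A .
\end{aligned}
\end{equation}
As $M\succeq P$, the first line gives $P\succeq Q+K_\gamma^\top RK_\gamma+A_\gamma^\top PA_\gamma$. An eigenvector $y$ of $A_\gamma$ with eigenvalue of modulus at least one would then satisfy $Qy=0$ and $K_\gamma y=0$, contradicting detectability. Iterating the inequality shows that $P$ dominates the nominal cost-to-go matrix of $K_\gamma$, which in turn dominates $P_\star$. This proves the first three claims.

Substituting $A=A_\star-BK_\star$ in the formula for $P$, and $A=A_\gamma-BK_\gamma$ in the formula for $P_\star$, we find $P-P_\star=A_\star^\top(M-P_\star)A_\gamma$. Since $M-P=\theta PM$, iteration gives $M-P_\star=\theta\Gamma$. Also
\[
\Psi_\star D=RK_\gamma+B^\top P_\star A_\gamma=-B^\top(M-P_\star)A_\gamma .
\]

As $\gamma\to\infty$, $P$ decreases to a positive semidefinite solution of the LQR equation, hence to $P_\star$. So $A_\gamma\to A_\star$. It follows that $\norm{A_\gamma^k},\norm{A_\star^k}\le C\rho^k$ for some $\rho\le1-1/C$, and that $S^{-1}$, $M$, $W$ and $\Gamma$ have norm at most $C$. In particular $\norm D\le C\theta$ and $G\le C\theta^2$. Expanding $\log\det S$ and using $W\succeq I$ gives $\theta^2\tr P^2\le\calI\le C\theta^2$, where $\tr P^2\ge\tr Q^2>0$. Hence $c\le C$.

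Finally, under $K_\gamma$ the nominal covariance of $x_t$ is $W-A_\gamma^tW(A_\gamma^t)^\top$. Together with $\tr(D^\top\Psi_\star D)\le G$, this gives the bounds on $\NR_T(K_\gamma)$. \qed

\medskip
We record three consequences:
\begin{equation}\label{eq:sizes}
g(x)\le G\norm x^2\le Cc\,\theta^2\norm x^2,\qquad |i(x)|+|k(x)|\le C\theta^2(1+\norm x^2),\qquad \Psi\preceq(1+C\theta)\Psi_\star .
\end{equation}

\subsection{An Averaging Lemma}

In this subsection the noise is Gaussian and $\delta=0$. We write $m_t$ for any quantity $C(1+\norm{x_t}+\norm{w_t})^j$ with a fixed exponent $j$. Both $C$ and $j$ may change between occurrences. Let
\[
\psi(\ell)=\frac1{1+\ell^2},\qquad \omega(\ell)=\psi(\min\{\ell,0\}).
\]
The function $\omega$ is nondecreasing, and $a'\le a\le\omega\le1$. For $f\in\{\psi,\omega\}$,
\begin{equation}\label{eq:peetre}
f(\ell')\le2f(\ell)\big(1+|\ell'-\ell|^2\big).
\end{equation}
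We use two test functions,
\[
U_0(\ell)=\log(1+e^{-\ell}),\qquad U_1(\ell)=U_0(\ell)+e^{-\ell}\log(1+e^\ell).
\]
Their derivatives are $U_0'=-p$ and $U_1'=-e^{-\ell}\log(1+e^\ell)$, so
\begin{equation}\label{eq:ode}
U_0'+U_0''=-p^2,\qquad U_1'+U_1''=-p .
\end{equation}
Both satisfy $|U'|\le1$ and $\omega|U'|+|U''|+|U'''|\le C\psi$, because $U'$ decays exponentially at $+\infty$, while $U''$ and $U'''$ decay exponentially at both ends.

Since $\delta=0$, we have $r_t=w_t-\theta P(z_t+w_t)$, and \eqref{eq:xi} becomes
\begin{equation}\label{eq:xinom}
\xi(z_t,r_t)=-\log\det S-\theta w_t^\top P(z_t+w_t)+\tfrac{\theta^2}2\norm{P(z_t+w_t)}^2 .
\end{equation}
Its conditional mean is $i(x_t)$ when $z_t=A_\gamma x_t$. Its first-order part is $\xi_1(z_t,w_t)$, where for standard Gaussian $w$,
\begin{equation}\label{eq:xione}
\xi_1(z,w)=-\theta\big(w^\top Pz+w^\top Pw-\tr P\big),\qquad \Ex\,\xi_1(z,w)^2=\theta^2\big(\norm{Pz}^2+2\tr P^2\big).
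\end{equation}
If $\norm{z-A_\gamma x}\le C\theta\norm x$, this second moment equals $2i(x)+O(\theta^3(1+\norm x^2))$.

The next lemma is used with $\alpha=1$ for the upper bound and with $\alpha=0$ for the lower bound.

\begin{lemma}\label{lem:avg}
Let $\ell_t$ be adapted with $\ell_0$ deterministic. Let $\ell^*\in(-\infty,\infty]$, $\tau=\inf\{t:\ell_t\ge\ell^*\}$ and $\alpha\in\{0,1\}$. Suppose that on $\{t<\tau\}$,
\begin{equation}\label{eq:hyp}
\begin{aligned}
\ell_{t+1}-\ell_t&=\xi(z_t,r_t)+\alpha a(\ell_t)k(x_t)+O\big(\alpha\theta^3\omega(\ell_t)m_t\big),\\
\norm{\tilde u_t}&\le C\alpha\min\{1,\theta\omega(\ell_t)\norm{x_t}\}.
\end{aligned}
\end{equation}
There is a constant $C_0$ such that the following hold whenever $\alpha\theta\omega(\ell^*)\le1/C_0$.
\begin{enumerate}
\item[(a)] For every weight $m_t$ and all $y\in\R$, $\ \Ex\sum_{t<\tau}m_t\psi(\ell_t-y)\le C\theta^{-2}$.
\item[(b)] For every fixed $j\ge1$, $\ \Ex\big[\norm{x_\tau}^j\one\{\tau<\infty\}\big]\le C\theta^{-1}$.
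\item[(c)] For $U\in\{U_0,U_1\}$ and $\nu=\min\{\tau,T\}$,
\[
\Ex\sum_{t<\nu}g(x_t)\,(U'+U'')(\ell_t)=c\,\Ex[U(\ell_\nu)-U(\ell_0)]+O(\theta).
\]
\end{enumerate}
All constants, including $C_0$, may depend on those in \eqref{eq:hyp}, but not on $\ell_0$, $\ell^*$, $y$ or $T$.
\end{lemma}

\begin{proof}
On $\{t<\tau\}$ we have $|\ell_{t+1}-\ell_t|\le C\theta(1+\norm{x_t}+\norm{w_t})^{j_0}$ for a fixed $j_0$. Also $x_{t+1}=A_\gamma x_t+B\tilde u_t+w_t$ with $\norm{\tilde u_t}\le C$. Hence for $t\le\tau$ and fixed $j\ge1$,
\begin{equation}\label{eq:moments}
\norm{x_t}^j\le C\sum_{s<t}\rho^{t-s}(1+\norm{w_s})^j .
\end{equation}
By \eqref{eq:xinom}, \eqref{eq:xione} and \eqref{eq:hyp}, on $\{t<\tau\}$,
\begin{equation}\label{eq:drift}
\begin{aligned}
\Ex_t[\ell_{t+1}-\ell_t]&=i(x_t)+\alpha a(\ell_t)k(x_t)+O(\alpha\theta^3\omega(\ell_t)m_t),\\
\Ex_t(\ell_{t+1}-\ell_t)^2&=2i(x_t)+O(\theta^3m_t).
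\end{aligned}
\end{equation}

\emph{Step 1: removing polynomial weights.} For $N\ge1$ let $\chi(\ell)=\psi((\ell-y)/N)$. This function also satisfies \eqref{eq:peetre}. Set $\Omega_j=\Ex\sum_{t<\nu}\norm{x_t}^j\chi(\ell_t)$, which is finite. On $\{s<t<\nu\}$,
\[
|\ell_t-\ell_s|\le C(t-s)\Big(\norm{x_s}+\sum_{s\le s'<t}(1+\norm{w_{s'}})\Big)^{j_0}.
\]
By \eqref{eq:peetre} and independence of the noise, it follows that
\[
\Ex_s\big[(1+\norm{w_s})^j\chi(\ell_t)\one\{t<\nu\}\big]\le C(t-s)^{2j_0+2}\big(1+\norm{x_s}^{2j_0}\big)\chi(\ell_s)\one\{s<\nu\}.
\]
Combining this with \eqref{eq:moments} gives $\Omega_j\le C(\Omega_0+\Omega_{2j_0})$. For $j>2j_0$, Young's inequality absorbs the last term into the left side, leaving $\Omega_j\le C\Omega_0$. Therefore, uniformly in $N$,
\begin{equation}\label{eq:weights}
\Ex\sum_{t<\nu}m_t\chi(\ell_t)\le C\Omega_0,\qquad
\Ex\big[\chi(\ell_\nu)\norm{x_\nu}^2\big]\le\Big(\Ex\sum_{t<\nu}\chi(\ell_{t+1})\norm{x_{t+1}}^4\Big)^{1/2}\le C\sqrt{\Omega_0}.
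\end{equation}

\emph{Step 2: averaging over the state.} Let $(f,\bar f)$ be $(i,\calI)$ or $(k,0)$. Write $f(x)=f(0)+x^\top Yx$, and let $\Pi$ solve $\Pi=Y+A_\gamma^\top\Pi A_\gamma$. Then $\norm\Pi\le C\theta^2$ and $\tr\Pi=\tr(YW)=\bar f-f(0)$, so
\begin{equation}\label{eq:poisson}
f(x_t)-\bar f=x_t^\top\Pi x_t-\Ex_t[x_{t+1}^\top\Pi x_{t+1}]+O(\alpha\theta^3\omega(\ell_t)m_t).
\end{equation}
For any bounded function $\phi$, summation by parts and $x_0=0$ give
\begin{multline}\label{eq:parts}
\Big|\Ex\sum_{t<\nu}\phi(\ell_t)\big(f(x_t)-\bar f\big)\Big|\le C\theta^2\,\Ex\big[|\phi(\ell_\nu)|\norm{x_\nu}^2\big]\\
+\theta^2\,\Ex\sum_{t<\nu}m_t\Big(|\phi(\ell_{t+1})-\phi(\ell_t)|+\alpha\theta\omega(\ell_t)|\phi(\ell_t)|\Big).
\end{multline}

\emph{Step 3: proof of (a).} An antiderivative of $\chi$ has oscillation $\pi N$, and $|\chi'|\le\chi/N$. Taylor's theorem, \eqref{eq:peetre} and \eqref{eq:weights} give
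\[
\pi N\ge\Ex\sum_{t<\nu}\chi(\ell_t)(\ell_{t+1}-\ell_t)-C\theta^2\Omega_0/N .
\]
Insert \eqref{eq:drift}. Apply \eqref{eq:parts} with $(\phi,f)=(\chi,i)$, and with $(\phi,f)=(a\chi,k)$, for which $|\phi'|\le2\omega\chi$. Using \eqref{eq:weights} and $\omega(\ell_t)\le\omega(\ell^*)$ for $t<\tau$, we obtain
\[
\big(\calI-C\theta^2/N-C\alpha\theta^3\omega(\ell^*)\big)\,\Omega_0\le\pi N+C\theta^2\sqrt{\Omega_0}.
\]
Since $\calI\ge\theta^2/C$, we can choose constants $N$ and $C_0$ so that the bracket is at least $\calI/2$. Then $\Omega_0\le C\theta^{-2}$. As $\psi(\ell-y)\le\chi(\ell)$, part (a) follows from \eqref{eq:weights} on letting $T\to\infty$.

\emph{Step 4: proof of (b).} On $\{\tau=t+1\}$ we have $|\ell_t-\ell^*|\le|\ell_{t+1}-\ell_t|$, and hence $\norm{x_\tau}^{2j}\le m_t\psi(\ell_t-\ell^*)$. Sum over $t$, and apply (a) and the Cauchy--Schwarz inequality. Together with \eqref{eq:moments}, this also gives $\Ex\norm{x_\nu}^2\le C/\theta$.

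\emph{Step 5: proof of (c).} Let $\phi=U'+U''+\alpha aU'$. By Taylor's theorem, \eqref{eq:peetre}, \eqref{eq:drift} and $i=g/c+k$,
\[
\Ex_t[U(\ell_{t+1})-U(\ell_t)]=(U'+U'')(\ell_t)\,g(x_t)/c+\phi(\ell_t)k(x_t)+O(\theta^3\psi(\ell_t)m_t).
\]
Sum over $t<\nu$ and take expectations. The last term contributes $O(\theta)$ by (a). The function $\phi$ is bounded and $|\phi'|+\omega|\phi|\le C\psi$. So the middle term contributes $O(\theta)$ by \eqref{eq:parts}, (a) and Step~4. Multiplying by $c\le C$ proves (c).
\end{proof}

\subsection{The Budget Controller and Proof of Proposition~\ref{prop:average}}\label{app:budget}

We first derive three pathwise properties of Algorithm~\ref{alg:budget}, allowing any initial state $x_0$.

\emph{Stability.} An interval of length $N$ meets at most $\log_2(N+1)+2$ epochs. Each epoch consists of at most two stretches of constant gain. The closed-loop transition matrix over the interval therefore has norm at most $C^{2\log_2(N+1)+4}\rho^N$. Hence, for some $\rho_1\le1-1/C$,
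\begin{equation}\label{eq:stable}
\norm{x_t}\le X_t:=C\Big(\rho_1^t\norm{x_0}+\sum_{s<t}\rho_1^{t-s}\norm{w_s+\delta_s}\Big).
\end{equation}

\emph{Robustness.} Let $Z_t=-\sum_{s<t}\big(n_s+\kappa(1+\norm{z_s}^2)\big)$. By \eqref{eq:step}, $b_t+\Xi_t\le b_0+Z_t$. The process $\Xi$ does not increase when $K_\gamma$ is selected. If $t$ is the last time before $T$ at which $K_\star$ is selected, then $\Xi_T\le\Xi_t+\norm{Dx_t}_\Psi^2\le\Xi_t+b_t$. If there is no such time, $\Xi_T\le0$. Thus, for every adversary,
\begin{equation}\label{eq:lasttime}
\Xi_T\le\max\Big\{0,\ b_0+\max_{t<T}Z_t\Big\}.
\end{equation}

\emph{Growth of the balance.} Let $\delta=0$. For $K\in\{K_\star,K_\gamma\}$, let $H_K$ solve
\[
H_K=Q+K^\top RK+(A+BK)^\top(H_K+\kappa I)(A+BK).
\]
By Lemma~\ref{lem:system}, $\tr H_K\le\tr P+C\kappa$, whereas $J\ge\tr P+\theta\tr P^2$. We can therefore fix $\kappa$ with $\theta/C\le\kappa\le C\theta$ such that $J-\tr H_K\ge2\kappa$ for both gains. Let $H_t$ be the matrix for the gain selected at time $t$, and let $n_t'=2z_t^\top H_tw_t+w_t^\top H_tw_t-\tr H_t$, which is a martingale difference. Then
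\[
b_{t+1}-b_t=J-\tr H_t-\kappa-n_t'+x_{t+1}^\top(H_t-P)x_{t+1}-x_t^\top(H_t-P)x_t .
\]
The quadratic terms telescope except at switches, of which each epoch has at most two. Consequently, the test $b_t\ge\norm{Dx_t}_\Psi^2$ can fail only if
\begin{equation}\label{eq:fail}
\Phi_t:=\Big|\sum_{s<t}n_s'\Big|+C\sum_{k\ge0:\,2^k\le t+1}\ \max_{s<2^{k+1}}X_s^2\ >\ b_0+\kappa t .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Let $\delta=0$. Almost surely $\norm{w_t}^2=o(t)$, so $X_t^2=o(t)$ and the second term of $\Phi_t$ is $o(t)$. The first term is $o(t)$ by the martingale strong law. Indeed, the terms $z_s^\top H_sw_s$ have bounded variance. For the terms $w_s^\top H_sw_s$, truncate at $\norm{w_s}^2\le s$. This changes finitely many terms, changes the conditional means by $o(1)$, and satisfies $\sum_{s\ge1} s^{-2}\Ex[\norm{w_s}^4\one\{\norm{w_s}^2\le s\}]<\infty$. By \eqref{eq:fail}, almost surely $K_\gamma$ is selected only finitely often. The variables $X_t^2$ are uniformly integrable, so $\Ex\norm{u_t-K_\star x_t}^2\to0$. Lemma~\ref{lem:squares} now gives $\NC(\pi)=\NC(K_\star)$.

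Next suppose $\Ex\sum_{t<T}\norm{\delta_t}^2\le T\varepsilon$. By \eqref{eq:stable}, $\Ex\sum_{t<T}\norm{z_t}^2\le C(1+\varepsilon)T$. Apply Doob's inequality to $\sum z_s^\top Mw_s$ and the $L^1$ law of large numbers to $\sum(\norm{w_s}_M^2-J)$. This gives $\Ex\max_{t<T}|\sum_{s<t}n_s|=o(T)$, uniformly over such adversaries. By \eqref{eq:lasttime}, $\Ex\,\Xi_T\le o(T)$. Summing \eqref{eq:step} and using $Q\preceq P$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:budget}
Let the noise be Gaussian, and let $\lambda=\kappa/(2\tr M^2)$. From any initial state $x_0$, Algorithm~\ref{alg:budget} has the following properties.
\begin{enumerate}
\item[(a)] For every adversary and every $T$, $\Ex\,\Xi_T\le b_0+1/\lambda$ if $b_0\ge0$, and $\Ex\,\Xi_T\le e^{\lambda b_0}/\lambda$ if $b_0\le0$.
\item[(b)] If $\delta=0$ and $b_0=\theta^{-2}$, then $\Ex\sum_{t\ge0}\norm{u_t-K_\star x_t}_{\Psi_\star}^2\le C\theta^2(1+\norm{x_0})^{26}$. For any other $b_0$, the same holds with a constant depending on $b_0$ and $\gamma$.
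\end{enumerate}
\end{lemma}

\begin{proof}
A Gaussian integral gives
\[
\log\Ex_te^{-\lambda n_t}\le\lambda^2\tr M^2+2\lambda^2\norm{Mz_t}^2\le\lambda\kappa(1+\norm{z_t}^2).
\]
So $e^{\lambda Z_t}$ is a supermartingale, and Ville's inequality gives $\Prob(\sup_tZ_t>y)\le\min\{1,e^{-\lambda y}\}$. Integrating this tail in \eqref{eq:lasttime} proves (a).

For (b), use Burkholder's inequality for the first term of $\Phi_t$. For the second, the maximum of $N$ variables has $L^{24}$ norm at most $N^{1/24}$ times the largest of their norms. Hence $\norm{\Phi_t}_{L^{24}}\le C(1+\norm{x_0})^2\sqrt{t+1}$. If $b_0=\theta^{-2}$, the weighted AM--GM inequality gives
\[
b_0+\kappa t\ge\big(\theta^{-2}+\theta(t+1)\big)/C\ge(t+1)^{2/3}/C .
\]
For any other fixed $b_0$ and $\gamma$, we have $b_0+\kappa t\ge(t+1)^{2/3}$ for all but finitely many $t$. By \eqref{eq:fail} and Markov's inequality, the test fails at time $t$ with probability at most $C(1+\norm{x_0})^{48}(t+1)^{-4}$. A union bound over the current epoch shows that $K_\gamma$ is selected at time $t$ with probability at most $C(1+\norm{x_0})^{48}(t+1)^{-3}$. On that event the summand in (b) is $g(x_t)\le C\theta^2X_t^2$, and otherwise it is zero. Apply the Cauchy--Schwarz inequality and sum over $t$.
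\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first choose $C_1$ so that the allowance pays for each deviation from $K_\gamma$.

\begin{lemma}\label{lem:solvent}
There is a constant $C_1\ge1$ such that, in the first phase of Algorithm~\ref{alg:main} and for every adversary,
\[
\Ex_t\,v\big(\ell_t+s_t+\xi(z_t,w_t)\big)\le v(\ell_t)-\norm{\tilde u_t}_\Psi^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\calF_t$, drop the time index, and write $a=a(\ell)$ and $Y=e^{s+\xi(z,w)}-1$. Then
\[
v(\ell+s+\xi(z,w))-v(\ell)=c\log(1+aY),\qquad \Ex Y=e^s-1,
\]
because $e^\xi$ is a density with respect to the law of $w$. If $\iota=0$, then $s=0$ and $\tilde u=0$, and the claim follows from $\log(1+y)\le y$.

Let $\iota=1$. Then $\mu\le C_1\mu\le1$, so $|s|\le Ca\mu^2$. Here and below the constants do not depend on $C_1$. Since $S^{-1}=I+\theta M$,
\[
\xi(z,w)=-\log\det S-\theta w^\top M(z+w)-\tfrac{\theta^2}2\norm{M(z+w)}^2 .
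\]
Thus $\xi=\xi_1+O(\mu^2(1+\norm w)^2)$ and $\xi\le C(1+\norm w)$. Using $|e^y-1-y|\le y^2\max\{1,e^y\}$, we get $\norm{Y-\xi_1}_{L^3}\le C\mu^2$, while $\norm{\xi_1}_{L^3}\le C\mu$. By \eqref{eq:xione},
\[
\Ex Y=s+O(a^2\mu^4),\qquad \Ex Y^2=2i(x)+O(\mu^3),\qquad \Ex|Y|^3=O(\mu^3).
\]
The inequality $\log(1+y)\le y-y^2/2+y^3/3$, valid for $y>-1$, now gives
\[
c\,\Ex\log(1+aY)\le ca^2\big(k(x)-C_1\mu^3-i(x)+C\mu^3\big)=-a^2g(x)-ca^2(C_1-C)\mu^3 .
\]
By \eqref{eq:sizes}, $\norm{\tilde u}_\Psi^2\le a^2g(x)+Cca^2\mu^3$. A sufficiently large $C_1$ proves the claim.
\end{proof}

\emph{The nominal dynamics of $\ell_t$.} Let $\delta=0$. We check \eqref{eq:hyp} with $\alpha=1$. The bound on $\tilde u_t$ follows from $\norm D\le C\theta$, $a\le\omega$ and the definition of $\iota_t$. Since $1-\iota_t\le C_1\mu_t$, we have $s_t=a(\ell_t)k(x_t)+O(\theta^3\omega(\ell_t)m_t)$.

It remains to bound the effect of the minimization in \eqref{eq:update}. Let $y$ be a minimizer, and set
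\[
\ell^\circ=\ell_t+s_t+\xi(z_t,r_t),\qquad d=\norm{y-r_t},\qquad \zeta=\xi(z_t,r_t)-\xi(z_t,y).
\]
Then $v(\ell^\circ-\zeta)+d^2/\theta=v(\ell_{t+1})\le v(\ell^\circ)$. The function $v$ is positive, increasing and convex, with $v'=ca$. Also $\norm{\nabla_r\xi(z,r)}\le C\theta(\norm z+\norm r)$. Therefore
\begin{equation}\label{eq:envelope}
0\le\ell^\circ-\ell_{t+1}\le\zeta\le C\theta d(m_t+d),\qquad d^2\le\theta\min\{v(\ell^\circ),\,c\,a(\ell^\circ)\zeta\}.
\end{equation}
Note that $|\ell^\circ-\ell_t|\le m_t$. We distinguish two cases, and choose $\ell^*$ and $b_0$ in each.

\emph{Case 1: $\gamma$ exceeds a sufficiently large system-dependent threshold.} By \eqref{eq:envelope}, $d\le C\theta^2a(\ell^\circ)(m_t+d)$. For small $\theta$, this and \eqref{eq:peetre} give $d\le\theta^2\omega(\ell_t)m_t$, and so $\zeta\le\theta^3\omega(\ell_t)m_t$. Thus \eqref{eq:hyp} holds for every value of $\ell_t$. For large $\gamma$ we also have $\theta\le1/C_0$, so Lemma~\ref{lem:avg} applies for any $\ell^*$. Take $b_0=\theta^{-2}$ and $v(\ell^*)=b_0+1/\lambda$. Since $v(\ell)\ge c\ell$ and $\lambda\ge\theta/C$,
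\begin{equation}\label{eq:threshold}
c\max\{\ell^*,0\}\le C\theta^{-2}.
\end{equation}

\emph{Case 2: all other $\gamma$.} Constants may now depend freely on $\gamma$, so powers of $\theta$ are immaterial. If $\ell_t\le0$, then \eqref{eq:envelope} and \eqref{eq:peetre} give
\[
d\le\sqrt{\theta v(\ell^\circ)}\le C\omega(\ell^\circ)(1+\max\{\ell^\circ,0\})\le\omega(\ell_t)m_t .
\]
Again $\zeta\le\theta^3\omega(\ell_t)m_t$. So \eqref{eq:hyp} holds for every $\ell^*\le0$, with constants independent of $\ell^*$. Choose $\ell^*\le0$ with $\theta\omega(\ell^*)\le1/C_0$, and then $b_0\le0$ with $e^{\lambda b_0}/\lambda\le v(\ell^*)$. Lemma~\ref{lem:avg} applies, and \eqref{eq:threshold} is trivial.

\emph{Adversarial regret.} Fix any adversary and let $\nu=\min\{\tau,T\}$. States and inputs are square integrable, because $\norm{u_t}\le C\norm{x_t}$. Take $y=w_t$ in \eqref{eq:update}. Since $r_t-w_t=h_t$ and $S^{-1}\succeq I$,
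\[
v(\ell_{t+1})\le v\big(\ell_t+s_t+\xi(z_t,w_t)\big)+\gamma^2\norm{h_t}_{S^{-1}}^2 .
\]
By Lemma~\ref{lem:solvent}, $\Xi_t+v(\ell_t)$ stopped at $\tau$ is a supermartingale, so $\Ex[\Xi_\nu+v(\ell_\nu)]\le\eta$. The noise from time $\tau$ on is i.i.d.\ and independent of $\calF_\tau$. By Lemma~\ref{lem:budget}(a) and the choice of $b_0$,
\[
\Ex[\Xi_T-\Xi_\nu\mid\calF_\nu]\le v(\ell^*)\one\{\tau<T\}\le v(\ell_\nu).
\]
Hence $\Ex\,\Xi_T\le\eta$, and $\AR(\pi)\le\eta$.

\emph{Nominal regret.} For $t<\tau$ we have $u_t-K_\star x_t=(1-\iota_ta(\ell_t))Dx_t$. Using $1-p^2\le2\omega$, $1-\iota_t\le(C_1\mu_t)^3$ and \eqref{eq:sizes},
\[
\norm{u_t-K_\star x_t}_{\Psi_\star}^2\le p(\ell_t)^2g(x_t)+c\,\theta^5\omega(\ell_t)m_t .
\]
By Lemma~\ref{lem:avg}(c), \eqref{eq:ode} and $U_0\ge0$, the first term has expected sum at most $cU_0(\ell_0)+C\theta$. For $\ell<\ell^*$ we have $\omega(\ell)\le2\sum_y\psi(\ell-y)$, where $y$ runs over the integers in $[0,\max\{\ell^*,0\}]$. By Lemma~\ref{lem:avg}(a) and \eqref{eq:threshold}, the second term has expected sum at most $Cc\,\theta^3(1+\max\{\ell^*,0\})\le C\theta$. By Lemmas~\ref{lem:budget}(b) and~\ref{lem:avg}(b), the second phase contributes at most
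\[
C\theta^2\,\Ex\big[(1+\norm{x_\tau})^{26}\one\{\tau<\infty\}\big]\le C\theta .
\]
Finally, $v(\ell_0)=\eta$ means that $U_0(\ell_0)=-\log(1-e^{-\eta/c})$. \qed

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:oblivious}]
By \eqref{eq:oblivious}, $\bar x_{t+1}=A_\gamma\bar x_t+w_t+\bar\delta_t$. So $\bar x$ is the state under $K_\gamma$, and for this controller $h_t=0$ and $\tilde u_t=0$. By \eqref{eq:step}, its expected penalized cost is $TJ$.

Now consider $\pi$. We may assume that its inputs are square integrable, since otherwise its cost is infinite. Let $\hat x=x-\bar x$ and $\hat u=u-K_\gamma\bar x$. Then $\hat x_0=0$, and $\hat x_{t+1}=A\hat x_t+B\hat u_t$ is $\calF_t$-measurable. The penalty is the same for both controllers, so their expected costs differ by
\[
\Ex\Big[\sum_{t<T}\big(\norm{\hat x_t}_Q^2+\norm{\hat u_t}_R^2\big)+\norm{\hat x_T}_P^2\Big]+2\,\Ex\Big[\sum_{t<T}\big(\hat x_t^\top Q\bar x_t+\hat u_t^\top RK_\gamma\bar x_t\big)+\hat x_T^\top P\bar x_T\Big].
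\]
By \eqref{eq:foc},
\[
\Ex_t[\hat x_{t+1}^\top P\bar x_{t+1}]=(A\hat x_t+B\hat u_t)^\top MA_\gamma\bar x_t=\hat x_t^\top(P-Q)\bar x_t-\hat u_t^\top RK_\gamma\bar x_t ,
\]
so the second expectation telescopes to zero. By $P\succeq P_\star$ and \eqref{eq:lqr}, the first is at least $\Ex\sum_{t<T}\norm{\hat u_t-K_\star\hat x_t}_{\Psi_\star}^2$. Finally, $\hat u_t-K_\star\hat x_t=u_t-K_\star x_t-D\bar x_t$.
\end{proof}

For the remaining proofs we regard all signals as functions of the seed and the total disturbance $d_t=w_t+\delta_t$. Let $\Prob^0$ be their joint law when $\delta=0$, and $\Prob^1$ their law under \eqref{eq:oblivious}. Under both laws, define
\[
\bar x_{t+1}=A_\gamma\bar x_t+d_t,\qquad \bar r_t=d_t-\theta P\bar x_{t+1}=Sd_t-\theta PA_\gamma\bar x_t,\qquad q_t=u_t-K_\star x_t .
\]
The map $d\mapsto\bar r$ is causal and causally invertible, and $\bar r=w$ under $\Prob^1$. By Lemmas~\ref{lem:squares} and~\ref{lem:oblivious},
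\begin{equation}\label{eq:twolaws}
\NR_T=\Ex^0\sum_{t<T}\norm{q_t}_{\Psi_\star}^2,\qquad \AR_T\ge\Ex^1\sum_{t<T}\norm{q_t-D\bar x_t}_{\Psi_\star}^2 .
\end{equation}
If the nominal inputs are not square integrable, both sides of the first identity are infinite.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\ell_0\in\R$, let $\ell_t=\ell_0+\sum_{s<t}\xi(A_\gamma\bar x_s,\bar r_s)$. By \eqref{eq:xi}, $e^{\ell_t-\ell_0}$ is the density of $\Prob^0$ with respect to $\Prob^1$ on the $\sigma$-field of the seed and $d_{0:t-1}$. Both $q_t$ and $\bar x_t$ are measurable with respect to this $\sigma$-field. Changing measure in \eqref{eq:twolaws} and minimizing pointwise over $q_t$ gives
\begin{equation}\label{eq:bayes}
\NR_T+e^{-\ell_0}\AR_T\ge\Ex^0\sum_{t<T}\Big(\norm{q_t}_{\Psi_\star}^2+e^{-\ell_t}\norm{q_t-D\bar x_t}_{\Psi_\star}^2\Big)\ge\Ex^0\sum_{t<T}p(\ell_t)g(\bar x_t).
\end{equation}
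Under $\Prob^0$, the pair $(\bar x_t,\ell_t)$ satisfies \eqref{eq:hyp} with $\alpha=0$ and $\ell^*=\infty$. By Lemma~\ref{lem:avg}(c) and \eqref{eq:ode}, the right side of \eqref{eq:bayes} equals $cU_1(\ell_0)-c\,\Ex^0U_1(\ell_T)+O(\theta)$.

By \eqref{eq:xinom} and \eqref{eq:poisson} with $f=i$, the process $\ell_t-\ell_0-\calI t+\bar x_t^\top\Pi\bar x_t$ is a $\Prob^0$-martingale whose increments have $L^4$ norm $O(\theta)$. Burkholder's inequality gives
\begin{equation}\label{eq:fluct}
\norm{\ell_t-\ell_0-\calI t}_{L^4(\Prob^0)}\le C\sqrt{\calI t}.
\end{equation}
In particular, $\calI$ is the relative entropy rate of $\Prob^0$ with respect to $\Prob^1$. We have $0\le U_1(\ell)\le2+\max\{-\ell,0\}$, and $U_1(\ell)\to0$ as $\ell\to\infty$. So \eqref{eq:fluct} implies $\Ex^0U_1(\ell_T)\to0$, and therefore
\[
\NR(\pi)\ge cU_1(\ell_0)-e^{-\ell_0}\eta-C\theta .
\]
Choose $\ell_0$ with $v(\ell_0)=\eta$. Then $cU_1(\ell_0)-e^{-\ell_0}\eta=cU_0(\ell_0)=-c\log(1-e^{-\eta/c})$.
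\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For the upper bound, use the better of two controllers. The gain $K_\gamma$ has $\AR_T=0$ and $\NR_T\le GT$. Algorithm~\ref{alg:main} has $\NR_T\le c\log(1+c/\eta)+C\le c\log(1/\eta)+C$.

For the lower bound, take $\ell_0=\log\eta$ in \eqref{eq:bayes} and keep the terms with $t<T_\eta$. By Lemma~\ref{lem:system}, \eqref{eq:sizes} and the Cauchy--Schwarz inequality,
\[
\NR_T+1\ge G(T_\eta-C)-CG\sum_{t<T_\eta}\norm{a(\ell_t)}_{L^2(\Prob^0)} .
\]
Let $y_t=\log(1/\eta)-\calI t>0$. Splitting on the event $\{\ell_t\le-y_t/2\}$ and using \eqref{eq:fluct},
\[
\norm{a(\ell_t)}_{L^2(\Prob^0)}\le e^{-y_t/2}+\min\{1,C\calI T_\eta/y_t^2\}.
\]
The $y_t$ are spaced by $\calI$, so comparison with an integral bounds the sum by $C(1+\sqrt{\calI T_\eta})/\calI$. The claim follows since $G\le C$ and $G/\calI\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

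Stack the signals over $0\le t<T$. We have $\bar r=\mathcal Td$ for an invertible block Toeplitz matrix $\mathcal T$ with symbol $I-\theta P(I-\zeta A_\gamma)^{-1}$, so $\norm{\mathcal T}\le\beta$. For a linear controller, $(\Psi_\star^{1/2}q_t)_t=\Theta d$ and $(\Psi_\star^{1/2}D\bar x_t)_t=\Theta_\gamma d$ for deterministic matrices $\Theta$ and $\Theta_\gamma$. The vector $d$ has identity covariance under $\Prob^0$, and $\mathcal Td$ has identity covariance under $\Prob^1$. By \eqref{eq:twolaws},
\[
\sqrt{\NR_T(K_\gamma)}=\norm{\Theta_\gamma}_F\le\norm\Theta_F+\beta\norm{(\Theta-\Theta_\gamma)\mathcal T^{-1}}_F\le\sqrt{\NR_T}+\beta\sqrt{\AR_T}.
\]

For the converse, let $K=K_\gamma-sD$. Both $A+BK$ and $S^{-1}(A+BK)$ equal $A_\gamma+O(\theta)$, so they are uniformly exponentially stable for large $\gamma$. The nominal state covariance is at most $W+C\theta I\preceq(1+C\theta)W$. Since $K-K_\star=(1-s)D$, this gives the bound on $\NR_T$.

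Under any adversary, $x_{t+1}=S^{-1}((A+BK)x_t+w_t+h_t)$. Write $x=x^w+x^h$ for the responses to $w$ and $h$. The covariance of $x_t^w$ is at most $(1+C\theta)W$, and $\sum_{t<T}\norm{x_t^h}^2\le C\sum_{t<T}\norm{h_t}^2$. Moreover,
\[
\norm{\tilde u_t}_\Psi^2\le(1+\theta)s^2\norm{Dx_t^w}_\Psi^2+(1+\theta^{-1})\norm{Dx_t^h}_\Psi^2 .
\]
By \eqref{eq:sizes}, the first term has mean at most $(1+C\theta)s^2G$. The second sums to at most $C\theta\sum_{t<T}\norm{h_t}^2$, which for large $\gamma$ is dominated by the negative term of $\Xi_T$. Lemma~\ref{lem:squares} gives the bound on $\AR_T$. \qed

\end{document}
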